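# Closeness testing from distributed measurements with many samples per user

Claude

*Autonomous unpublished manuscript*

**Abstract**

A center holds $m$ samples from an unknown distribution $q$ on $k$ elements. Each of $n$ users holds $t$ samples from an unknown distribution $p$ and sends the center one $\ell$-bit message. The center must decide whether $p=q$ or $\mathrm{TV}(p,q)\ge\varepsilon$. Canonne and Singh gave a protocol for $t=1$ and asked what can be done with several samples per user.

We determine the optimal number of users, up to factors polylogarithmic in $k/\varepsilon$, for simultaneous messages with unlimited shared randomness. The result holds for all $k,t,\ell$, all $\varepsilon$ below a constant, and all $m\ge C\sqrt k/\varepsilon^2$, which up to the constant $C$ is the whole range where testing is possible. Two consequences stand out. First, counting collisions locally, which gives polynomial savings in distributed uniformity testing, gives none here in the worst case, even if the center knows $q$ exactly. Second, $\tilde\Omega(k^2/(\varepsilon^4m^2))$ bits must be sent in total, even if every user knows $p$ exactly. Both follow from one family of multiscale hard instances, analyzed once in each direction of communication.

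**Keywords:** distribution testing, closeness testing, communication constraints, multiple samples per user, lower bounds

## 1. Introduction

An operator has an archive of $m$ past measurements and wants to know whether it still describes what its sensors see today. Each sensor can upload only a few bits. It can, however, wait and record many observations before sending anything. A sensor with $t$ observations can look for repeated values, and it has about $t^2$ pairs to compare. If it knew the reference distribution and $t$ were of order $\sqrt k/\varepsilon^2$, it could run the whole test alone and upload the verdict.

But the sensors do not know the reference, and the operator knows it only through the archive. Canonne and Singh (2026) introduced this problem with one observation per user. They conjectured that their protocol is optimal. They also proposed the version with several observations, pointing out that a second sample already lets a user estimate $\|p\|_2^2$. That version is our subject:

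> How many users are needed to test closeness against a dataset of size $m$, if each user holds $t$ samples and sends $\ell$ bits? Can samples at the users make up for a small dataset at the center?

**The formal setting.** Let $p,q$ be unknown distributions on $[k]$. A protocol for $n$ users runs as follows.

1. All parties see a random seed, of any length, independent of the data.
2. User $i$ receives $t$ i.i.d. samples from $p$. It sends a message $Y_i\in\{0,1\}^\ell$, a possibly randomized function of these samples and the seed.
3. The center receives the messages and $m$ i.i.d. samples from $q$, and accepts or rejects.

The protocol is *valid* if it accepts with probability at least $9/10$ when $p=q$, and rejects with probability at least $9/10$ when $\mathrm{TV}(p,q)\ge\varepsilon$. Let $n^*$ be the least $n$ for which a valid protocol exists.

### 1.1. Our results

Without communication constraints, testing requires $m\gtrsim\sqrt k/\varepsilon^2$ (Paninski, 2008). The number of samples from $p$ that is then necessary and sufficient has order
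$$\frac{k}{\varepsilon^2\sqrt{m\wedge k}}+\frac{k^2}{\varepsilon^4m^2}\tag{1}$$
(Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). To state the distributed answer, put
$$b=\min\{\ell,t,k\},\qquad B=\min\Big\{2^\ell,\ b\Big(1+\frac{m\wedge k}{t}\Big)\Big\}.$$
The symbols $\tilde\Theta$ and $\tilde\Omega$ hide fixed powers of $\log(k/\varepsilon)$.

**Theorem 1** *There are absolute constants $C,\varepsilon_0>0$ such that, for all $k\ge2$, $t,\ell\ge1$, $0<\varepsilon\le\varepsilon_0$ and $m\ge C\sqrt k/\varepsilon^2$,*
$$n^*=\tilde\Theta\Bigg(1+\underbrace{\frac{k}{\varepsilon^2t\sqrt B}}_{T_1}+\underbrace{\frac{k^2}{\varepsilon^4mtB}}_{T_2}+\underbrace{\frac{k^4}{\varepsilon^8m^4t2^\ell}}_{T_3}+\underbrace{\frac{k^2}{\varepsilon^4m^2b}}_{T_4}\Bigg).$$

The formula is easiest to read for one-bit messages.

**Corollary 2** *Under the same assumptions, with $\ell=1$,*
$$n^*=\tilde\Theta\left(1+\frac1t\Big(\frac{k}{\varepsilon^2}+\frac{k^2}{\varepsilon^4m}+\frac{k^4}{\varepsilon^8m^4}\Big)+\frac{k^2}{\varepsilon^4m^2}\right).$$

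Thus the number of users falls like $1/t$, and no faster, until it reaches a floor set by the size of the dataset. Both limitations persist when one side has perfect knowledge.

**Theorem 3** *Make the assumptions of Theorem 1.*

*(a) If the center knows $q$ exactly and the users do not, the optimal number of users is $\tilde\Theta(1+k/(\varepsilon^2t\sqrt{B_k}))$, where $B_k=\min\{2^\ell,b(1+k/t)\}$.*

*(b) If every user knows $p$ exactly and the center has $m$ samples from $q$, every valid protocol has $n\ell=\tilde\Omega(k^2/(\varepsilon^4m^2))$.*

For example, let $\ell=1$ and let $t$ be a large constant multiple of $\sqrt k/\varepsilon^2$. One user suffices if the users know $q$, while $\tilde\Theta(\sqrt k)$ users are needed if only the center does.

At $t=1$, our formula agrees with the upper bound of Canonne and Singh (2026, Theorem 9) at its best seed length. Their conjecture therefore holds up to logarithmic factors when shared randomness is unlimited. Moreover, each term at $t=1$ is either at most (1) or is a term in $2^\ell$ that scales exactly as $1/t$. So, up to logarithmic factors, giving each user more samples never lowers the total number $nt$ of samples needed.

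**Possible extensions and future directions.** We have not optimized the logarithmic factors, and their exponents are large. Our protocol uses a long seed, and we do not determine the effect of a short one. Our proof of the lower bound $T_1$ uses the fact that messages are simultaneous, so interaction among the users may change the answer.

### 1.2. Overview of our techniques

The protocol follows the compress, simulate and test plan of Canonne and Singh (2026), with two changes. After hashing the domain, we discard most of the buckets. We also use a form of distributed simulation that exploits all $t$ samples of a user.

Most of the work lies in the lower bounds. The usual hard instance perturbs weights $1/k$ by factors $1\pm\varepsilon$. It fails here, because the perturbation creates extra collisions that a single party can notice. We hide these collisions in three steps.

1. **Ladders.** We add elements at every dyadic weight above $1/k$, with about the same total mass at each scale. We then move the heaviest weights slightly, so that the first $\Theta(\log(k/\varepsilon))$ moments agree under the two hypotheses.
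2. **Swaps.** The hypotheses now differ essentially only in how weights are paired with sample counts. We write this difference as a sum of $2\times2$ swaps between neighboring scales, and bound how much a one-way protocol can react to each swap. Sending from the weights to the counts gives $T_3$ and $T_4$. Sending from the counts to the weights gives $T_1$ when $q$ is known.
3. **Moving the perturbation.** When $m<k$, we first prove hardness for a perturbation of weights of order $1/m$. This perturbation is too small to be $\varepsilon$-far. A second use of moment matching replaces it by an indistinguishable one that is $\varepsilon$-far.

### 1.3. Related work

Closeness testing goes back to Batu et al. (2000), and its equal-sample complexity was settled by Chan et al. (2014). Acharya et al. (2020a,b,c) developed identity testing with one sample per user, including distributed simulation and domain compression.

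With several samples per user, Fischer et al. (2018), Meir et al. (2019) and Vuursteen (2024) study uniformity testing, where everyone knows the reference. Acharya et al. (2021) study estimation, and find a change from $2^\ell$ to $\ell$ like the one in $B$. Canonne and Nimitt (2026) treat Gaussian mean testing. Diakonikolas et al. (2019) use local collisions to test uniformity with $O(k\log k/(t^2\varepsilon^4))$ bits in total, for $t\ll\sqrt k/\varepsilon^2$. They also give a closeness tester for users who hold samples of both distributions. We take from that tester the idea of restricting to a random part of the domain.

The closest earlier lower bound is due to Andoni et al. (2019). For two parties with $m$ samples each and constant $\varepsilon$, they show that $\tilde\Theta(k^2/m^2)$ bits are needed, even with two-way communication. Theorem 3(b) is a one-way bound, but it lets the sender know $p$ and includes the dependence on $\varepsilon$.

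Several of our tools are borrowed. The use of strong data processing for correlation problems follows Hadar et al. (2019), and our swap lemma adapts the conditional direct-sum method of Bar-Yossef et al. (2004). Masking by heavy elements and matching moments of Poisson mixtures are standard in centralized lower bounds (Valiant, 2011; Wu and Yang, 2016). One-bit rejection sampling with public coins appears in Bassily and Smith (2015).

## 2. Preliminaries

Throughout, let
$$d=\frac{k^2}{\varepsilon^4m^2}\le k,\qquad L=\lceil C_0\log(k/\varepsilon)\rceil,$$
where $C_0$ is a large constant. Then $T_2=dm/(tB)$, $T_3=d^2/(t2^\ell)$ and $T_4=d/b$.

We write $f\lesssim g$ for $f=O(g)$, and $f\preceq g$ for $f\le L^{O(1)}g$. The letter $c$ denotes a sufficiently large absolute constant, chosen afresh in each argument. "Polynomial" means at most $(k/\varepsilon)^{O(1)}$. A quantity is *negligible* if it is at most $e^{-\Omega(L)}$ times a polynomial. By the choice of $C_0$, it is then smaller than any inverse polynomial we need. We omit immaterial rounding.

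For $X\sim\mathrm{Poi}(\mu)$, the Chernoff bound gives
$$\Pr\big[|\sqrt X-\sqrt\mu|>\sqrt L\big]\le2e^{-L}.\tag{2}$$

We also use A. Markov's inequality. A polynomial $h$ of degree at most $L$ on an interval of length $w$ satisfies $\sup|h'|\le(2L^2/w)\sup|h|$. Put $R=4L^2$. If every point of the interval is within $w/R$ of a given set of nodes, it follows that
$$\sup|h|\le2\max_{\text{nodes}}|h|.\tag{3}$$

### 2.1. Centralized closeness testing

We use the tester of Diakonikolas and Kane (2016) in a form that allows unnormalized measures. Appendix A.1 contains the proof.

**Lemma 4** *Let $\mu,\nu$ be measures of mass at most one on at most $K$ points. Suppose we observe independent counts $\mathrm{Poi}(N\mu_j)$ and $\mathrm{Poi}(M\nu_j)$. For $\delta\in(0,1)$, one can distinguish $\mu=\nu$ from $\|\mu-\nu\|_1\ge\gamma$ with error $O(\delta)$, provided that*
$$N\vee M\ge K/2\qquad\text{and}\qquad N\wedge M\ge\delta^{-3}\sqrt K/\gamma^2 .$$

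## 3. The main algorithm

We may assume $m\lesssim k/\varepsilon^2$ and $t\lesssim k^2/\varepsilon^2$. Discarding any further samples changes the bound in Theorem 1 by at most a constant factor.

**(i) Distributed simulation.** The first ingredient lets the center generate Poisson counts on a chosen part of the domain. It is proved in Appendix A.2.

**Lemma 5** *Let $2\le K\le k$ and let $N$ be polynomial. Suppose each user has $t$ samples from a distribution $p$ on $[K]\cup\{\bot\}$ with $p([K])\le\alpha$, where $\alpha$ is known. The center can generate independent counts $\mathrm{Poi}(Np_x)$, $x\in[K]$, up to negligible total variation error, from*
$$n\preceq\Big(1+\frac Nt\Big)\Big(1+\frac K{2^\ell}\Big)+\frac1\ell\min\Big\{\alpha N,\ K\Big(1+\frac Nt\Big)\Big\}$$
*users.*

**(ii) Domain compression.** We hash into $D$ buckets and keep at most $K$ of them. The right $D$ depends on how spread out $p-q$ is.

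**Lemma 6** *Let $2\le K\le\bar D\le k$, and let $\mathcal D$ consist of $\bar D$ and the powers of two in $[2,\bar D]$. If $\mathrm{TV}(p,q)\ge\varepsilon$, there is $D\in\mathcal D$ such that a uniformly random map $\Psi:[k]\to[D]$ satisfies, with probability at least $3/64$,*
$$\sum_{j\le K\wedge D}\big|p(\Psi^{-1}(j))-q(\Psi^{-1}(j))\big|\gtrsim\frac{K\wedge D}{D}\cdot\frac{\varepsilon}{\log k}\sqrt{\frac{\bar D}{k}}.$$

**Proof** Sort the entries of $|p-q|$. Since $\sum_{i\le k}1/i\lesssim\log k$, for some $w$ there are $w$ entries of size at least $\tau\asymp\varepsilon/(w\log k)$. Let $D$ be the largest element of $\mathcal D$ with $D\le2w$. Either $D=\bar D$ or $D>w$, so $D/w\ge\bar D/k$.

Group the kept buckets into $\lfloor(K\wedge D)/2\rfloor$ disjoint pairs. With probability at least $1/2$, a given pair receives at least $\lfloor2w/D\rfloor\ge w/D$ of the $w$ large entries. Condition on the set of elements that the pair receives. The difference between the values of $p-q$ on its two buckets is then a Rademacher sum. By the Paley–Zygmund inequality, its absolute value is at least half its standard deviation with probability at least $3/16$.

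Hence, with probability at least $3/32$, the pair contributes at least
$$\frac\tau2\sqrt{\frac wD}\gtrsim\frac{\varepsilon}{D\log k}\sqrt{\frac{\bar D}k}.$$
The fraction of such pairs has mean at least $3/32$, so it is at least $3/64$ with probability at least $3/64$. ∎

**Combining compression and simulation.** Let $G=L^c$, and set
$$\bar D=k\wedge(m\vee G^2d),\qquad K=\bar D\wedge(G^2d\vee B\vee2),\qquad N=\begin{cases}Gk/(\varepsilon^2\sqrt K)&\text{if }\bar D\le m,\\ \bar D&\text{if }\bar D>m.\end{cases}$$
In both cases $N\vee m\ge\bar D$.

> **Algorithm 1: Distributed closeness testing with $t$ samples per user**
>
> 1. The center takes $\mathrm{Poi}(m/2)$ of its samples.
> 2. If $G^2d\ge k$, simulate the counts $\mathrm{Poi}(Np_x)$ on all of $[k]$, and return the verdict of Lemma 4.
> 3. Otherwise, for each $D\in\mathcal D$, run a large constant number of the following trials, each with its own users.
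>    - Draw a public random map $\Psi:[k]\to[D]$. Keep the first $K\wedge D$ buckets and send the others to $\bot$. Call the induced distributions $p',q'$.
>    - Put $\phi=(K\wedge D)/D$ and $\zeta=K/(\bar D\phi)\le1$.
>    - Simulate the counts $\mathrm{Poi}(\zeta Np'_j)$ by Lemma 5 with $\alpha=L^2\phi$. Thin the center's counts to $\mathrm{Poi}(\zeta mq'_j/2)$.
>    - Apply Lemma 4 to $p'/\alpha$ and $q'/\alpha$ on the kept buckets, with $\delta=L^{-2}$ and the distance given by Lemma 6.
> 4. Reject if and only if some trial rejects.

**Correctness.** Step 1 has enough samples with probability at least $0.99$. In Step 2 we have $K=\bar D=k$, $N\vee m\ge k$ and $N\wedge m\ge C\sqrt k/\varepsilon^2$. So Lemma 4 applies with a small constant $\delta$.

In Step 3 we have $K\ge G^2d$, and therefore $N\wedge m\ge Gk/(\varepsilon^2\sqrt K)$. In each trial the kept buckets have expected mass $\phi$. Thus $p'/\alpha$ and $q'/\alpha$ have mass at most one, except with probability $2/L^2$. For these measures the two sample sizes are $L^2NK/\bar D$ and $L^2mK/(2\bar D)$. The larger is at least $K$, and the smaller is at least $Gk\sqrt K/(\varepsilon^2\bar D)$. The distance from Lemma 6 is $\gamma\succeq\varepsilon\sqrt{\bar D/k}$, so Lemma 4 applies once $c$ is large.

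There are $O(\log k)$ trials, so the probability that any of them fails is $O(1/L)$. If $p=q$, no trial then rejects. If $\mathrm{TV}(p,q)\ge\varepsilon$, then with probability at least $0.99$ some trial has the distance promised by Lemma 6, and that trial rejects.

**Sample complexity.** By Lemma 5,
$$n\preceq\Big(1+\frac Nt\Big)\Big(1+\frac K{2^\ell}+\frac K\ell\Big(1\wedge\frac t{\bar D}\Big)\Big).$$

*Case 1: $\bar D\le m$.* Here $\bar D=m\wedge k$, so the second factor is $O(1+K/B)$. Using $K\preceq d+B$ and $B\ge b$, we get
$$n\preceq1+\frac dB+\frac{k\sqrt K}{\varepsilon^2tB}+\frac{k}{\varepsilon^2t\sqrt K}\preceq1+T_4+T_2+T_1+\frac{k}{\varepsilon^2t\sqrt K}.$$
If $B\le2\bar D$, then $K\ge B/2$ and the last term is $O(T_1)$. Otherwise, the inequality $B\le b+\bar D$ forces $K=\bar D=m<b\le t$. The last term is then $\sqrt{dm}/t\le\sqrt{d/b}\le1+T_4$.

*Case 2: $\bar D>m$.* Here $N=K=\bar D\preceq d$, so $n\preceq1+d/b+d^2/(t2^\ell)=1+T_4+T_3$.

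This proves the upper bound in Theorem 1. The upper bound in Theorem 3(a) follows, because a center that knows $q$ can draw $Ck/\varepsilon^2$ samples from it.

## 4. The lower bounds

### 4.1. Reduction to independent coordinates

For bounded $k$ the claimed bound is $O(1+1/(\varepsilon^2t))$, which follows from (1). So let $k$ be large. We may assume that $n$ is polynomial.

We may also assume $\ell\preceq b$. Indeed, if $t\le k^2/\varepsilon^2$, a user can send its whole histogram in $O(L(t\wedge k))$ bits, so longer messages are useless. If $t>k^2/\varepsilon^2$, then either $b=\ell$ or the claimed bound is $O(1)$. When proving $n\succeq T_i$ we may assume $T_i\ge1$, which makes the parameters used in that proof polynomial.

We draw i.i.d. pairs of weights $(p_x,q_x)$, $x\in[k]$. Under the null hypothesis, $p_x=q_x$. Call an alternative *admissible* if
$$\mathbb Ep_x,\ \mathbb Eq_x\lesssim1/k\qquad\text{and}\qquad\Pr[|p_x-q_x|\ge\varepsilon/k]\ge1/2 .$$
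Put $t'=Lt$ and $m'=Lm$. Each user observes independent counts $\mathrm{Poi}(t'p_x)$, and the center observes $\mathrm{Poi}(m'q_x)$. The *advantage* of a protocol is the difference between its acceptance probabilities under the two hypotheses.

A valid protocol yields advantage at least $2/3$ against every admissible alternative. To see this, add one element of weight $1$ to both $p$ and $q$, and normalize them to distributions $\hat p,\hat q$. Except with negligible probability, the Poisson counts give every party enough i.i.d. samples. The extra element shows that
$$\|\hat p-\hat q\|_1\ge\big|1/\|p\|_1-1/\|q\|_1\big|.$$
With the triangle inequality, this gives
$$\|p-q\|_1\le\|p\|_1(1+\|q\|_1)\,\|\hat p-\hat q\|_1 .$$
Under the alternative, with probability at least $0.95$ both masses are $O(1)$ and $\|p-q\|_1\ge\varepsilon/4$. Then $\mathrm{TV}(\hat p,\hat q)\gtrsim\varepsilon$. Rescaling $\varepsilon$ by a constant and changing $k$ by one affect the $T_i$ only by constant factors. This is where we use $\varepsilon\le\varepsilon_0$; from now on we only need $\varepsilon\le1/2$.

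All bounds below hold for each value of the public seed, which we therefore fix. Write $Y=(Y_1,\dots,Y_n)$. The messages are independent given $p$, so $I(Y;p)\le\sum_iI(Y_i;p)$.

### 4.2. Contraction of information

The following fact combines the Hellinger bound on contraction coefficients (Ordentlich and Polyanskiy, 2022) with their tensorization (Witsenhausen, 1975; Polyanskiy and Wu, 2025, Chapter 33).

**Fact 7** *Let $(A_x,Z_x)_{x\in[k]}$ be independent pairs of discrete random variables. Suppose that, for each $x$, any two conditional laws $P,P'$ of $Z_x$ given $A_x$ satisfy $\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2\le\eta$. Then $I(W;Z)\le\eta I(W;A)$ for every Markov chain $W-A-Z$. Also, $\mathrm{Var}\,\mathbb E[f(Z)\mid A]\le\eta\,\mathrm{Var}f(Z)$ for every bounded $f$.*

In particular, an $\ell$-bit message $W$ computed from $Z$ satisfies
$$I(A;W)\le\sum_w\frac{\mathrm{Var}\Pr[W=w\mid A]}{\Pr[W=w]}\le\eta2^\ell.\tag{4}$$
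The squared Hellinger distance between $\mathrm{Poi}(v)$ and $\mathrm{Poi}(v')$ is at most $(\sqrt v-\sqrt{v'})^2$.

**Lemma 8** *Let $\gamma\le1/2$, with $1/\gamma$ polynomial. Let $V_1,\dots,V_k$ be independent and finitely supported. Suppose each $V_x$ is either deterministic or lies in $[(1-\gamma)u_x,(1+\gamma)u_x]$ for some $u_x\le r$. Let $X_x\sim\mathrm{Poi}(V_x)$, independently given $V$.*

*(a) If $W-V-X$ is a Markov chain, then $I(W;X)\lesssim\gamma^2r\,I(W;V)$.*

*(b) If $W$ is an $\ell$-bit message computed from $X$, then $I(V;W)\preceq\gamma^2r\min\{2^\ell,\ell(1+1/r)\}$.*

**Proof** Part (a) and the first bound in (b) follow from Fact 7 and (4).

For the second bound we may assume $\gamma^2r\le1$, since $I(V;W)\le\ell$. For each nondeterministic $V_x$, draw $X_x$ conditionally on $|\sqrt{X_x}-\sqrt{u_x}|\le2\sqrt L$. By (2) and Fano's inequality, this changes $I(V;W)$ by at most $\ell$ times a negligible quantity. On this range, the log-likelihood ratio of $\mathrm{Poi}(v)$ to $\mathrm{Poi}(u_x)$ satisfies
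$$|X_x\log(v/u_x)-(v-u_x)|\lesssim\gamma|X_x-u_x|+\gamma^2u_x\preceq\gamma\sqrt{1+r}.$$
Renormalizing at most doubles this bound. Any two posterior laws of $V_x$ given $X_x$ therefore have squared Hellinger distance $\preceq\gamma^2(1+r)$. Fact 7, applied to the chain $W-X-V$, gives $I(V;W)\preceq\gamma^2(1+r)\ell$. ∎

**The term $T_2$.** Let $p_x=(1\pm\varepsilon)/k$ with independent uniform signs. Under the alternative, let $q$ be an independent copy of $p$. The messages $Y$ and the center's counts $Z$ have the same marginals under both hypotheses, and they are independent under the alternative. By Pinsker's inequality and Lemma 8, under the null,
$$1\lesssim I(Y;Z)\preceq\frac{\varepsilon^2m}{k}\sum_iI(Y_i;p)\preceq\frac{\varepsilon^2m}{k}\cdot n\cdot\frac{\varepsilon^2t}{k}B_k .$$
If $B=B_k$, this says $n\succeq T_2$. Otherwise $B=b(1+m/t)$, so $T_2\le T_4$, which we treat in Section 4.4.

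### 4.3. Swaps and ladders

Consider two parties. The pairs $(A_x,Z_x)_{x\in[k]}$ are i.i.d. with a discrete law $P$. The sender computes a message $Y$ from $A$, and the receiver accepts with probability $\psi(Y,Z)$. Fix this protocol and let $F(P)$ be its acceptance probability. The derivative of $F$ in the direction of a signed measure $\sigma$ is
$$\partial_\sigma F(P)=\sum_x\sum_{a,z}\sigma(a,z)\,\mathbb E[\psi\mid A_x=a,Z_x=z].$$

**Lemma 9 (Swap lemma)** *Let $\sigma=(\delta_a-\delta_{a'})\otimes(\delta_z-\delta_{z'})$. Define*
$$w=P(a,z)\wedge P(a,z'),\qquad w'=P(a',z)\wedge P(a',z'),\qquad\omega=\max_{z^*}\big(P(a,z^*)\wedge P(a',z^*)\big).$$
*Then*
$$|\partial_\sigma F(P)|^2\lesssim\frac{I(Y;A)}{(w\wedge w')\,\omega}.$$
*If $Y$ has $\ell$ bits, then also $|\partial_\sigma F(P)|^2\lesssim2^\ell/(ww')$.*

**Proof** Mark coordinates independently at random, as follows. Each of the outcomes $(a,z),(a,z')$ occurs and is marked with probability $w/2$. Each of $(a',z),(a',z')$ occurs and is marked with probability $w'/2$. No other outcome is marked.

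Let $\tilde Z_x=*$ on marked coordinates and $\tilde Z_x=Z_x$ elsewhere. On a marked coordinate, let $\xi_x=+1$ if $Z_x=z$ and $\xi_x=-1$ otherwise. Given $\tilde Z$, these signs are uniform, independent, and independent of $(A,Y)$. Put
$$f_x=\mathbf 1\{x\text{ marked}\}\Big(\frac{\mathbf 1\{A_x=a\}}{w}-\frac{\mathbf 1\{A_x=a'\}}{w'}\Big),\qquad g_x=\mathbb E[f_x\mid Y,\tilde Z].$$
Since $\psi$ is a function of $(Y,\tilde Z,\xi)$,
$$\partial_\sigma F=2\,\mathbb E\Big[\psi\sum_x\xi_xf_x\Big]=2\,\mathbb E\Big[\psi\sum_x\xi_xg_x\Big].$$
By Cauchy–Schwarz and the independence of the signs, $|\partial_\sigma F|^2\le4\sum_x\mathbb Eg_x^2$.

For the second claim, condition on $\tilde Z$. The marked $f_x$ are independent, with mean zero and variance $1/(ww')$. For each value $y$ of the message, Bessel's inequality gives
$$\sum_x\mathbb E[f_x\mathbf 1\{Y=y\}\mid\tilde Z]^2\le\frac{\Pr[Y=y\mid\tilde Z]}{ww'}.$$
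Divide by $\Pr[Y=y\mid\tilde Z]$ and sum over $y$.

For the first claim, let $G_x,G'_x$ be the laws of $W_x=(Y,\tilde Z_{-x})$ given $A_x=a$ and given $A_x=a'$. Bayes' rule gives
$$\mathbb Eg_x^2=\sum\frac{(G_x-G'_x)^2}{wG_x+w'G'_x}\le\frac{\Gamma_x}{w\wedge w'},\qquad\text{where }\Gamma_x=\sum\frac{(G_x-G'_x)^2}{G_x+G'_x}.$$
If $A_x$ were uniform on $\{a,a'\}$, its mutual information with $W_x$ would be at least $\Gamma_x/4$. For the maximizing $z^*$, each of $a$ and $a'$ occurs together with $\tilde Z_x=z^*$ with probability at least $\omega/2$. Mutual information is concave in the input law, so $I(W_x;A_x\mid\tilde Z_x)\ge\omega\Gamma_x/4$. Finally, $\tilde Z-A-Y$ is a Markov chain and the $A_x$ are independent given $\tilde Z$. Hence
$$I(Y;A)\ge I(Y;A\mid\tilde Z)\ge\sum_xI(Y;A_x\mid\tilde Z)=\sum_xI(W_x;A_x\mid\tilde Z_x)\ge\frac\omega4\sum_x\Gamma_x.\qquad∎$$

We apply the lemma to two games defined by a random pair $(u,v)$ of nonnegative rates. Draw $k$ i.i.d. copies of the pair. The counts are $\mathrm{Poi}(u_x)$ under the null and $\mathrm{Poi}(v_x)$ under the alternative.

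- In the *rate game*, the sender sees $u$ and the receiver sees the counts.
- In the *count game*, the sender sees the counts and sends $\ell$ bits, and the receiver sees $u$.

**Definition 10** *Let $1/\lambda$ be polynomial. A finitely supported pair $(u,v)$ in $[0,1]^2$ is a $\lambda$-ladder with rungs $r_1<\dots<r_J$ if the following hold.*

1. *We have $J\preceq1$, $r_{j+1}\preceq r_j$, $r_{J-1}\le1/4$ and $\Pr[u=r_j]\succeq\lambda/r_j$.*
2. *We always have $|v-u|\le u/2$, and $v=u$ unless $u\in\{r_1,\dots,r_{J-1}\}$.*
3. *For every $j$, $\big|\mathbb E[(v-u)\mathbf 1\{u=r_j\}]\big|+\mathbb E[(v-u)^2\mathbf 1\{u=r_j\}]\preceq\varepsilon^2\lambda^2$.*

*The ladder is balanced if $r_J=1$ and $\mathbb Eu^i=\mathbb Ev^i$ for all $i\le L$.*

**Proposition 11** *For a $\lambda$-ladder, the following bounds hold up to an additive term $2\Delta$ and a negligible error.*

*(a) The advantage in the rate game is $\preceq\varepsilon^2\lambda\sqrt{I(Y;u)}$.*

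*(b) If $r_J=1$, the advantage in the count game is $\preceq\varepsilon^2\lambda\sqrt{\min\{2^\ell,\ell/r_1\}}$.*

*Here $\Delta^2\preceq k\varepsilon^4\lambda^3/r_J$. If the ladder is balanced, $\Delta$ is negligible.*

**Proof** Let $P$ and $Q$ be the laws of $(u,\mathrm{Poi}(u))$ and $(u,\mathrm{Poi}(v))$. Put
$$\beta_j(z)=\sum_{i\le j}(Q-P)(r_i,z),\qquad\text{so that }\sum_z\beta_j(z)=0.$$
The Poisson probabilities satisfy $\frac{\partial}{\partial r}\mathrm{Poi}_r(z)=\mathrm{Poi}_r(z-1)-\mathrm{Poi}_r(z)$. Taylor's theorem and Definition 10 therefore give
$$|\beta_j(z)|\preceq\varepsilon^2\lambda^2\,\frac{(z+1)^2(3r_j/2)^{(z-2)_+}}{z!}.\tag{5}$$
Summation by parts gives
$$Q-P=\sum_{j<J}\sum_{z\ge1}\beta_j(z)\,\sigma_{j,z}+\delta_{r_J}\otimes\beta_J,\qquad\sigma_{j,z}=(\delta_{r_j}-\delta_{r_{j+1}})\otimes(\delta_z-\delta_0).\tag{6}$$
For $i\in\{j,j+1\}$ and $z\ge1$ we have
$$P(r_i,z)\succeq\lambda r_j^{z-1}/z!,\qquad P(r_i,0)\succeq\lambda/r_j.\tag{7}$$
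We differentiate $F$ along the path $P_\tau=(1-\tau)P+\tau Q$, using $P_\tau\ge(1-\tau)P$.

*The rate game.* Apply the first bound of Lemma 9 with $a=r_j$, $a'=r_{j+1}$ and $z^*=0$. The information $I=I(Y;u)$ does not depend on $\tau$. By (7),
$$(1-\tau)\,|\partial_{\sigma_{j,z}}F(P_\tau)|\preceq\lambda^{-1}\sqrt{I\,z!\,r_j^{2-z}}.$$
Multiply by (5) and sum over $j$ and $z$. The resulting powers of $r_j$ are nonnegative, and $\sum_z(z+1)^2(3/2)^z/\sqrt{z!}$ converges. So the swaps in (6) contribute $\preceq\varepsilon^2\lambda\sqrt I/(1-\tau)$ to the derivative.

*The count game.* The sender's two symbols are now $z$ and $0$. The second bound of Lemma 9 gives the same estimate as above, with $2^\ell$ in place of $I$.

For the first bound, we use the top rung as $z^*$. Both $P(1,z)$ and $P(1,0)$ are $\succeq\lambda/z!$, so
$$(1-\tau)\,|\partial_{\sigma_{j,z}}F(P_\tau)|\preceq\lambda^{-1}z!\sqrt{\ell\,r_j^{1-z}}.$$
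Since $r_j\le1/4$, the product of this with (5) is $\preceq\varepsilon^2\lambda\sqrt{\ell/r_j}\,(z+1)^2(3/4)^z$. The swaps thus contribute $\preceq\varepsilon^2\lambda\sqrt{\ell/r_1}/(1-\tau)$.

*The last term of (6).* Its derivative is the expectation of $\psi$ times a sum of $k$ independent centered variables, each distributed as $(\delta_{r_J}\otimes\beta_J)/P_\tau$. By Cauchy–Schwarz it is at most $\Delta/\sqrt{1-\tau}$, where
$$\Delta^2=k\sum_z\frac{\beta_J(z)^2}{P(r_J,z)}.$$
Now integrate over $0\le\tau\le1-e^{-L}$. The rest of the path changes $F$ by at most $ke^{-L}$. This proves (a) and (b).

The general bound on $\Delta$ follows from (5) and $P(r_J,z)\succeq\lambda r_J^{z-1}/z!$. For a balanced ladder, note that $\beta_J$ is the difference between the laws of $\mathrm{Poi}(v)$ and $\mathrm{Poi}(u)$. The identity $\sum_z\mathrm{Poi}_r(z)\mathrm{Poi}_{r'}(z)/\mathrm{Poi}_1(z)=e^{(r-1)(r'-1)}$ gives
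$$\sum_z\frac{\beta_J(z)^2}{\mathrm{Poi}_1(z)}=\sum_{i>L}\frac{(\mathbb E(v-1)^i-\mathbb E(u-1)^i)^2}{i!},$$
which is negligible. ∎

The next two lemmas construct balanced ladders and extend them to large rates. They are proved in Appendices A.3 and A.4. Let $\lambda_*=L^{-3}$.

**Lemma 12** *Suppose the lowest rungs of a $\lambda$-ladder are given. Assume they lie in $[\lambda,\lambda_*]$, have total probability at most $1/2$, and that $v-u$ is symmetric on each. If $\varepsilon^2\lambda\le L^{-c}$, one can add higher rungs so that the ladder is balanced. The new rungs have total probability at most $1/4$ and contribute $O(\lambda)$ to $\mathbb Eu$ and $\mathbb Ev$. On them, $v$ is a function of $u$. The remaining probability may be placed at any point $u=v$ below the rungs.*

**Lemma 13** *Let $\kappa=\sqrt\lambda/L^3$. There is a Markov kernel that maps $\mathrm{Poi}(r)$ to $\mathrm{Poi}(\lambda+\kappa r)$, up to negligible error, for all $r\in[0,1]$.*

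**Proposition 14** *Let $\lambda$ and $1/\lambda$ be polynomial, with $\varepsilon^2\lambda\le L^{-c}$. There is a finitely supported pair $(u,v)$ with $\mathbb Eu,\mathbb Ev\lesssim\lambda$ and the following properties.*

1. *With probability $1/2$, $u$ equals a fixed $u_0\in[\lambda,2\lambda]$ and $v=u_0\pm\varepsilon\lambda$. Otherwise $v$ is a function of $u$.*
2. *Up to negligible errors, the advantage is $\preceq\varepsilon^2\lambda\sqrt{I(Y;u)}$ in the rate game, and $\preceq\varepsilon^2\lambda\sqrt{\min\{2^\ell,\ell(1+1/\lambda)\}}$ in the count game.*

**Proof** Suppose $\lambda\le\lambda_*$. Start with one rung $u=\lambda$ of probability $1/2$, on which $v=\lambda(1\pm\varepsilon)$ with a uniform sign. Complete it by Lemma 12, put the remaining probability at $0$, and apply Proposition 11.

Suppose $\lambda>\lambda_*$. Build the same ladder with parameters $\lambda_*$ and $\varepsilon_*=\varepsilon\lambda/(\kappa\lambda_*)=L^6\varepsilon\sqrt\lambda$. This is allowed when $c$ is large. Replace each rate $r$ by $\lambda+\kappa r$. Since $\kappa\lambda_*\le\lambda$, the bounds on the means and property 1 hold. By Lemma 13, the party holding the counts can generate the new counts from the old ones, so neither game becomes easier. Property 2 follows from $\varepsilon_*^2\lambda_*\preceq\varepsilon^2\lambda$ and $\ell/\lambda_*\preceq\ell$. ∎

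### 4.4. The terms $T_4$ and $T_3$

Let $\lambda=m'/k$, and set $p_x=u_x/m'$. Under the alternative, set $q_x=v_x/m'$. The users together act as the sender in the rate game.

**The term $T_4$.** If $\varepsilon^2\lambda>L^{-c}$, then $d\preceq1$ and there is nothing to prove. Otherwise Proposition 14 gives an admissible alternative, and
$$n\ell\ge I(Y;u)\succeq(\varepsilon^2\lambda)^{-2}\succeq d.$$
This argument allows the users to see $u$, so it proves Theorem 3(b). Since $\ell\preceq b$, it also gives $n\succeq T_4$.

**The term $T_3$.** Let $\rho=L^cm/d$. If $\rho>1/4$, then $d\preceq m$, and so $T_3\preceq T_2$. Otherwise we use a ladder that stops near $\rho$. Note that $\rho\ge4\lambda$, because $d\le k$.

The first rung is $u=\lambda$, with probability $1/2$ and $v=\lambda(1\pm\varepsilon)$. Each $r=2^i\lambda\le\rho$ with $i\ge1$ is a rung with probability $\lambda/(Lr)$ and $v=u$. The remaining probability is at $0$. This alternative is admissible.

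In Proposition 11 we have $\Delta^2\preceq k\varepsilon^4\lambda^3/\rho\preceq m/(d\rho)=L^{-c}$, where the hidden exponents do not depend on $c$. So $\Delta\le1/10$ for large $c$, and again $I(Y;u)\succeq d$. On the other hand, all of a user's rates $t'p_x$ are at most $\rho t/m\preceq t/d$. By (4), $I(Y;u)\preceq n2^\ell t/d$. Hence $n\succeq d^2/(t2^\ell)=T_3$.

### 4.5. The term $T_1$

Now let $\lambda=t'/k$, and set $q_x=u_x/t'$. Under the alternative, set $p_x=v_x/t'$. Reveal $u$ to the center. We may assume $\varepsilon^2\lambda\le L^{-c}$, since otherwise $T_1\preceq1$.

Suppose that, given $u$, the rates $v$ satisfy the hypothesis of Lemma 8 with parameters $\gamma$ and $r$. Let $\mathsf a$ be the largest advantage in the count game. We claim that the advantage of the $n$-user protocol is
$$\preceq n\gamma^2r\sqrt{\min\{2^\ell,\ell(1+1/r)\}}+n\,\mathsf a.\tag{8}$$

Indeed, consider the law of $Y$ given $u$ under the alternative. Its expected KL divergence from the product of its marginals is $\sum_iI(Y_i;Y_{<i}\mid u)$. By the two parts of Lemma 8,
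$$\sum_iI(Y_i;Y_{<i}\mid u)\lesssim\gamma^2r\sum_i\sum_{j<i}I(v;Y_j\mid u)\preceq(n\gamma^2r)^2\min\{2^\ell,\ell(1+1/r)\}.$$
Pinsker's inequality gives the first term of (8). Under the null, the messages are independent given $u$. Replacing their marginals one at a time costs at most $\mathsf a$ each in expected total variation, which gives the second term.

**Known $q$.** Use Proposition 14, with $\gamma=\varepsilon$ and $r=2\lambda$. Then (8) is $\preceq n\varepsilon^2\lambda\sqrt{B_k}$, so $n\succeq k/(\varepsilon^2t\sqrt{B_k})$. This proves Theorem 3(a). It also gives $n\succeq T_1$ whenever $B=2^\ell$ or $m\ge k/L^c$.

**Small datasets.** It remains to treat $m<k/L^c$ with $B=b(1+m/t)$. Here $T_1^2\le T_4\cdot m/t$. We already know $n\succeq T_4$, so we are done if $n\ge\lambda_*m/t$. Assume therefore that $nt\le\lambda_*m$, and put
$$r=t/m\le\lambda_*,\qquad\mu=m'/k,\qquad\gamma=L^5\varepsilon\sqrt\mu .$$
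Then $\lambda=\mu r$. For large $c$ we have $\mu,\gamma\le1/(4R)$.

We first define an auxiliary alternative. Spread probability $\mu$ uniformly over the grid
$$(q_x,\ p_x-q_x)=\Big(\frac{i}{Rm'},\ \frac{\gamma j}{Rm'}\Big),\qquad1\le i\le R,\quad-R\le j\le R.$$
This gives rungs $u=ri/R$ in $(\lambda,\lambda_*]$, each of probability $\mu/R\succeq\lambda/u$. On them $v-u$ is symmetric and $|v-u|\le\gamma r\le\gamma Ru$. Condition 3 of Definition 10 holds because $\mu\gamma^2r^2\preceq\varepsilon^2\lambda^2$. Complete the ladder by Lemma 12, and place the remaining probability $\pi_0\ge1/2$ at $p_x=q_x=1/k$.

Apply (8) with parameters $\gamma R$ and $r$, and bound $\mathsf a$ by Proposition 11(b). Since $(\gamma R)^2r\preceq\varepsilon^2\lambda$ and $\ell R/r\preceq B$,
$$\text{the advantage against the auxiliary alternative is}\ \preceq n\varepsilon^2\lambda\sqrt B.\tag{9}$$

This alternative is not admissible, so we now move its perturbation to the light elements. Let $y=\varepsilon\mu/\gamma\le1$. By (3), Markov's inequality and the Hahn–Banach theorem, there are real numbers $a_i$ and $w_j$ such that, for every polynomial $h$ of degree at most $L$,
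$$h(\mu)=\sum_{i=1}^Ra_i\,h(i/R),\qquad\frac{h(y)+h(-y)}2-h(0)=\sum_{j=-R}^Rw_j\,h(j/R),$$
with $\sum_i|a_i|\le2$ and $\sum_j|w_j|\le L^4y^2=L^{-6}\mu$.

Make two changes to the prior. Replace the atom at $p_x=q_x=1/k$ by $q_x=1/k$ and $p_x=(1\pm\varepsilon)/k$, with a uniform sign. Then subtract $\pi_0a_iw_j$ from the probability of grid point $(i,j)$. Each grid point had probability $\Omega(\mu/L^4)$, and $\sum_jw_j=0$. So the result is a probability law, and it is admissible.

By construction, the two alternatives give the same expectation to every polynomial in $(p_x,q_x)$ of degree at most $L$. They differ only at points with $p_x\le2/m'$ and $q_x\le1/m'$.

All the data on coordinate $x$ can be generated from two counts, $\mathrm{Poi}(s_1)$ and $\mathrm{Poi}(s_2)$, where $s_1=nt'p_x$ and $s_2=m'q_x$. Where the priors differ, $s_1+s_2\le3$. In the power series of $\mathrm{Poi}(s_1)\otimes\mathrm{Poi}(s_2)$, the terms of degree $i$ have total $\ell_1$ norm at most $(2s_1+2s_2)^i/i!$. The full data under the two alternatives are therefore within total variation $k\sum_{i>L}6^i/i!$, which is negligible.

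A valid protocol must then have advantage at least $1/2$ against the auxiliary alternative as well. By (9), $n\succeq k/(\varepsilon^2t\sqrt B)=T_1$. This completes the proof of Theorem 1. ∎

## Appendix A. Deferred Proofs

### A.1. Proof of Lemma 4

By symmetry assume $M\ge N$. By splitting and thinning, obtain independent counts
$$F_j\sim\mathrm{Poi}(K\nu_j/4),\qquad U_j\sim\mathrm{Poi}(N\mu_j/2),\qquad V_j\sim\mathrm{Poi}(N\nu_j/2).$$
Put $w_j=1/(1+F_j)$, so that $\mathbb Ew_j\le4/(K\nu_j)$. With probability at least $1-2\delta$,
$$\sum_j1/w_j\le2K/\delta\qquad\text{and}\qquad\sum_jw_j^2\nu_j^2\le4/(\delta K).$$
Condition on such weights, and let $E=\sum_jw_j(\mu_j-\nu_j)^2$. Under the null, $E=0$. In the far case, Cauchy–Schwarz gives $E\ge E_0:=\delta\gamma^2/(2K)$.

The statistic $\sum_jw_j((U_j-V_j)^2-U_j-V_j)$ has mean $N^2E/4$. Its variance is $O(N^2S+N^3\sqrt S\,E)$, where
$$S=\sum_jw_j^2(\mu_j+\nu_j)^2\lesssim\frac1{\delta K}+E.$$
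The assumption on $N$ gives $\sqrt S\lesssim\delta N(E\vee E_0)$. By Chebyshev's inequality, thresholding at $N^2E_0/8$ has error $O(\delta)$. ∎

### A.2. Proof of Lemma 5

We may assume $\alpha\le1$, $N\ge1$ and $t\le\lceil N\rceil$. It suffices to generate the counts $\mathrm{Poi}(tp_x/4)$ from
$$\preceq1+\frac K{2^\ell}+\frac{\min\{\alpha t,K\}}{\ell}\tag{10}$$
users. The center then adds $\lceil4N/t\rceil$ independent copies and thins the sum.

Suppose first that $t\le L$. We use single-sample simulation (Acharya et al., 2020b; see Canonne and Singh, 2026, Lemma 5). On a domain of size $K'>2^\ell$, it turns $n$ messages into $n2^\ell/(8K')$ i.i.d. samples, with failure probability at most $e^{-n2^\ell/(32K')}$. If $K'\le2^\ell$, users send their samples directly. So $O(L(1+K/2^\ell))$ users supply $L$ samples. Except with negligible probability, these are enough to take $\mathrm{Poi}(t/4)$ of them.

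Now let $t>L$. Each user keeps $\mathrm{Poi}(t/2)$ of its samples. It then has independent counts $X_x\sim\mathrm{Poi}(\lambda_x)$, where $\lambda_x=tp_x/2$. We must output counts $\mathrm{Poi}(\lambda_x/2)$. Put $h=\sqrt L$. At negligible cost, we assume that no count below deviates as in (2).

**A single count.** Suppose each user holds an independent $X\sim\mathrm{Poi}(\mu)$, with $\mu\le t$ unknown. We generate $\mathrm{Poi}(\mu/2)$ from $L^{O(1)}$ one-bit messages.

We first locate $\mu$. One user names one of the grids $12h\mathbb Z$ and $6h+12h\mathbb Z$ from which its $\sqrt X$ is at distance at least $3h$. The values $\sqrt X$ of all users are within $2h$ of each other, so they lie in the same cell of that grid. For each of the two grids, $O(L)$ further users send one bit each of their cell index. The center thereby learns $\sqrt\mu$ to within $O(h)$. It obtains an interval of integers that contains $\mathrm{Poi}(\mu/2)$ except with negligible probability, and whose length is a power of two $M\lesssim h(\sqrt\mu+h)$.

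It remains to sample the residue modulo $M$. For each of the $O(L)$ possible values of $M$, take $C_1L^2$ new users, where $C_1$ is a large constant. Each gets a public uniform residue $U$ and sends $1$ with probability
$$\min\Big\{1,\ \frac{M}{C_1L}\Pr[\mathrm{Bin}(X,1/2)\equiv U\bmod M\mid X,U]\Big\}.$$
By unimodality, the binomial probability is at most $1/M+O(1/\sqrt{X+1})$. For the correct $M$ we have $M/\sqrt{X+1}\lesssim L$, so the truncation at $1$ has no effect.

Since $\mathrm{Bin}(X,1/2)\sim\mathrm{Poi}(\mu/2)$, each user sends $1$ with probability $1/(C_1L)$. Given that it does, $U$ has the law of $\mathrm{Poi}(\mu/2)$ modulo $M$. Both statements hold up to negligible error. The center takes the first accepted $U$ and lifts it to the interval.

**A light block.** Suppose a set $E$ satisfies $\lambda(E)\le100L$. We generate all of its counts from $J=400L$ messages in $E\cup\{\bot\}$.

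Each user keeps each of its samples in $E$ with probability $1/J$. It reports a uniformly chosen survivor, or $\bot$ if there is none. The center goes through the reports other than $\bot$, and keeps the $(j+1)$-st with probability $\min\{1,J/(2(J-j))\}$.

View each user's survivors as a Poisson process on $[0,1]$ of rate $\nu=\lambda(E)/J\le1/4$. Once $j$ users have had an arrival, the next first arrival comes at rate $(J-j)\nu$. The kept reports therefore come at the constant rate $J\nu/2$ as long as $j\le J/2$. This holds throughout, except with negligible probability. The reported labels are i.i.d., proportional to $\lambda$, and independent of their number. So the kept labels have independent counts $\mathrm{Poi}(\lambda_x/2)$.

**The general case.** Let $T=1\vee\alpha t$ and $s=\min\{2^\ell-1,\lceil K/T\rceil\}$. Draw $L$ independent public random partitions of $[K]$ into $\lceil K/s\rceil$ blocks of size at most $s$. If $E$ is the block containing $x$, then
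$$\mathbb E\,\lambda(E\setminus\{x\})\le T\,\frac{s-1}{K-1}\le2.$$
So, except with negligible probability, every $x$ has a partition in which $\lambda(E\setminus\{x\})\le4$.

For each block $E$ of each partition, separate users do the following, all simultaneously.

1. One user says whether $\sqrt{X(E)}\le9h$. If so, the block is *light*, and $\lambda(E)\le100L$.
2. One user says whether some $x\in E$ has $\sqrt{X_x}>\sqrt{X(E\setminus\{x\})}+4h$. If so, the block is *dominated* by $x$. In that case $\sqrt{\lambda_x}>\sqrt{\lambda(E\setminus\{x\})}+2h$, so $x$ is the most frequent element of $E$ for every user.
3. $O(L)$ users each send one bit of the name of their most frequent element of $E$.
4. The single-count routine is run on the largest count in $E$, and the light-block routine is run on $E$.

Suppose $\lambda(E\setminus\{x\})\le4$. Then only $x$ can dominate $E$. If it does not, Step 2 shows that $\sqrt{\lambda_x}\le7h$. Hence $\sqrt{\lambda(E)}\le8h$, and the block is declared light.

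So for every $x$, the center can choose a block containing $x$ that is light or dominated by $x$. It reads the count of $x$ from the corresponding routine. These choices depend only on Steps 1–3. The routines use independent data, and the counts within a light block are independent. The output therefore has the required product law.

Each block needs $L^{O(1)}$ answers, each of at most $\lceil\log_2(s+1)\rceil\le\ell$ bits. A user's counts on disjoint blocks are independent. One user can therefore give one answer for each of $\lfloor\ell/\lceil\log_2(s+1)\rceil\rfloor$ blocks of the same partition. The number of users is $\preceq1+K/(s\ell)$, which gives (10). ∎

### A.3. Proof of Lemma 12

Let $x_i=(i-\frac12)/(4R)$ for $1\le i\le R$. These nodes satisfy (3) on $[0,1/4]$. We add three kinds of rungs.

- Starting from the highest given rung, double repeatedly while staying below $x_1$. Each new rate $r$ gets probability $\lambda/(Lr)$, with $v=u$.
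- Each $x_i$ gets probability $\lambda/R$, with $v=x_i+g_i$ for a shift $g_i$ chosen below.
- The rate $1$ gets probability $\lambda$, with $v=u$.

Their total probability is at most $1/L+2\lambda\le1/4$. There are at most $L$ rungs of the first kind, so the contribution to the means is $O(\lambda)$.

Let $\Lambda(h)$ be the contribution of the given rungs to $\mathbb E[h(v)-h(u)]$. By symmetry and Definition 10, $|\Lambda(h)|\preceq\varepsilon^2\lambda^2\sup_{[0,1/4]}|h''|$. It suffices to find shifts with $|g_i|\preceq\varepsilon^2\lambda$ such that
$$\sum_i\big(h(x_i+g_i)-h(x_i)\big)=-\frac R\lambda\,\Lambda(h)\qquad\text{whenever }\deg h\le L.\tag{11}$$
Such shifts satisfy conditions 2 and 3 of Definition 10 when $c$ is large.

On polynomials of degree at most $L$ modulo constants, use the inner product $\langle f,h\rangle=\sum_if'(x_i)h'(x_i)$. Markov's inequality and (3) give $\sup_{[0,1/4]}|h''|\le16L^2\|h\|$. So the right side of (11) equals $\langle f_0,h\rangle$ for some $f_0$ with $\|f_0\|\preceq\varepsilon^2\lambda$.

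We look for shifts of the form $g_i=f'(x_i)$. If $\|f\|\le1/(16R)$, the shifted nodes stay in $[0,1/4]$. By Taylor's theorem, the left side of (11) is then $\langle f+\Phi(f),h\rangle$, where $\Phi$ is continuous and $\|\Phi(f)\|\le8L^2\|f\|^2$. For large $c$, the map $f\mapsto f_0-\Phi(f)$ sends the ball of radius $2\|f_0\|$ into itself. Brouwer's theorem gives a fixed point, which solves (11). ∎

### A.4. Proof of Lemma 13

If $\kappa\le1$, thin the count by $\kappa$ and add an independent $\mathrm{Poi}(\lambda)$. So assume $\lambda>L^6$. Write
$$G_y(r)=\frac{\mathrm{Poi}_{\lambda+\kappa r}(y)}{\mathrm{Poi}_\lambda(y)}=e^{-\kappa r}\Big(1+\frac{\kappa r}\lambda\Big)^y=\sum_{j\ge0}g_{y,j}\,r^j .$$
Call $y$ *typical* if $|y-\lambda|\le L\sqrt\lambda$. For typical $y$ and complex $|r|\le10L$,
$$\log G_y(r)=(y-\lambda)\frac{\kappa r}{\lambda}+O\Big(y\Big|\frac{\kappa r}{\lambda}\Big|^2\Big)=O(1/L).$$
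Cauchy's estimate gives $|g_{y,j}|\le2(10L)^{-j}$.

Let $(X)_j$ denote the falling factorial, and put $\hat G_y(X)=\sum_jg_{y,j}(X)_j$. For $X\sim\mathrm{Poi}(r)$, its expectation is $G_y(r)$. For typical $y$ and $X\le L$, we have $|\hat G_y(X)-1|\le2/9$, so $\hat G_y(X)>0$.

On input $X\le L$, the kernel outputs a typical $y$ with probability proportional to $\mathrm{Poi}_\lambda(y)\hat G_y(X)$. On larger inputs it outputs $0$.

We check that the normalizing constant is close to $1$. Let $H(r)=\sum_{y\text{ typical}}\mathrm{Poi}_\lambda(y)G_y(r)$. For $y\sim\mathrm{Poi}(\lambda)$ and $|r|\le10L$, we have $\mathbb EG_y(r)=1$ and $\mathbb E|G_y(r)|^2=e^{\kappa^2|r|^2/\lambda}\le2$. Atypical $y$ have negligible probability, so by Cauchy–Schwarz $H-1$ is negligible on this disc. The normalizing constant is obtained from the series of $H$ by replacing $r^j$ with $(X)_j$. By Cauchy's estimate, it differs negligibly from $1$ for $X\le L$.

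Finally, for $r\in[0,1]$ and typical $y$,
$$\mathbb E\big[|\hat G_y(X)|\mathbf 1\{X>L\}\big]\le2\sum_j(10L)^{-j}\Pr[\mathrm{Poi}(1)>L-j],$$
which is negligible. The output law is therefore within negligible $\ell_1$ distance of $\mathrm{Poi}_\lambda(y)G_y(r)=\mathrm{Poi}_{\lambda+\kappa r}(y)$ on the typical $y$. The target law gives the remaining values mass $1-H(r)$, which is also negligible. ∎
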